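# Entanglement-Assisted Simulation of Quantum Channels: the Low-Rate Error Exponent in Diamond Norm and the Rate of Exactly Faithful Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent of entanglement-assisted quantum channel simulation is known in purified distance, at communication rates up to a critical value. We determine it in diamond norm for every finite-dimensional channel, at all rates that are at most the same critical value and below the channel's max-information. The formula is a transform of an additive single-letter quantity defined by complex interpolation. This quantity equals the regularized $\alpha$-$z$ Rényi information with $z=\alpha-\frac12$. The exponent is attained by a rejection sampling protocol in which the sender repairs the quantum input after each rejection. We also determine the rate of exactly faithful simulation, where no error is allowed but the message may exceed its allotted length with vanishing probability. For every finite-dimensional channel this rate is the regularized Belavkin–Staszewski information, with an exponential strong converse. It can be strictly larger than the entanglement-assisted capacity.

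**Index Terms:** quantum channel simulation, error exponent, diamond norm, exact simulation, Belavkin–Staszewski information

## I. Introduction

A noisy channel can be reproduced from noiseless communication and shared correlations. Bennett, Shor, Smolin and Thapliyal [1] proved that a classical channel can be simulated at a rate equal to its capacity. Their simulation is *exactly faithful*: it has no error, and its message is too long only with vanishing probability. The Quantum Reverse Shannon Theorem [2], [3] gives an approximate simulation of a quantum channel $\mathcal N$. With free entanglement, the diamond-norm error vanishes at any rate above the mutual information $I(\mathcal N)$. This leaves two questions. How fast can that error vanish? And what rate is needed to remove it altogether?

Li and Yao [4] answered the first question with purified distance in place of the diamond norm, for rates up to a critical value. In purified distance we now also know the exponent of classical-quantum channels at higher rates [5], and the strong converse exponent of general channels [6]. For classical channels the exponent in total variation is known [7], and it is twice the exponent in purified distance.

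For quantum channels, comparing the two distances leaves a factor of two undetermined. Analysing convex splitting directly in trace distance does not close the gap, since the exact exponent of that procedure [8] is too small even for classical channels.

The closest work on the second question is by Regula, Lami, Berta and Tomamichel [9]. They studied non-signalling simulation under maximal distance measures and expressed its rate as a regularized smooth max-information. They identified this rate with the Belavkin–Staszewski information for pure-state classical-quantum channels and for amplitude damping.

In this paper we treat arbitrary finite-dimensional channels, with shared entanglement and one-way communication. We determine the diamond-norm exponent at rates that are at most the critical rate of [4] and below the max-information. Both ends of the factor-of-two gap occur. We then show that the rate of exactly faithful simulation is the regularized Belavkin–Staszewski information. Thus the theorem of [1], in its original form, fails for quantum channels.

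The main new tool is a rejection sampling protocol for unknown quantum inputs. For classical inputs this method is standard [10], [11], because the input can be copied. A quantum input is disturbed by each rejection. We show that the sender can repair it well enough that exponentially many rejections do not affect the exponent.

Several ingredients come from earlier work. The repair uses the minimax argument behind the information–disturbance theorem [12], [13]. The receiver only selects a system, as in port-based teleportation [14]. The smoothing analysis is modelled on the one for purified distance [15], and the interpolation approach to Rényi divergences follows [16]. The exact protocol combines flattening by embezzlement [17], [18] with operator concentration, as used for remote state preparation [19].

Section II gives the definitions, and Section III the consequences of permutation symmetry. Section IV states the results. Sections V and VI prove achievability and the converses, and Section VII concludes. The Appendix contains one technical proof and two examples.

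## II. Notation and Definitions

### A. Basic Notation

All spaces are finite-dimensional, and $\log$ has base 2. Tensor factors of the identity are often omitted, and powers of positive operators are taken on their supports. Schatten norms are written $\|\cdot\|_p$. The fidelity $F(P,Q)=\|\sqrt P\sqrt Q\|_1$ is jointly concave and monotone in each argument, and $\|XY^*\|_1=F(X^*X,Y^*Y)$.

Let $R\cong A$. A linear map $\Phi$ from $A$ to $B$ has Choi operator $J_\Phi=\sum_{ij}|i\rangle\langle j|_R\otimes\Phi(|i\rangle\langle j|)$. For a state $\rho$ on $R$, let $\varphi^\rho_{RA}$ be its canonical purification, so that $\Phi(\varphi^\rho)=\sqrt\rho J_\Phi\sqrt\rho$. The diamond norm is multiplicative under tensor products and satisfies [20]

$$\|\Phi\|_\diamond=\max_{\rho,\rho'}\big\|\sqrt\rho\,J_\Phi\sqrt{\rho'}\big\|_1 .\tag{1}$$

For the target channel $\mathcal N$, fix an injective operator $V:E\to RB$ with $J_{\mathcal N}=VV^*$. Its columns are vectorized Kraus operators, and it is unique up to a unitary on $E$. For a state $\rho$ on $R$, the operator $\omega(\rho):=V^*\rho V$ is a state on $E$. For $\mathcal N^{\otimes n}$ we use $V_n=V^{\otimes n}$.

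### B. Quantum Entropies

For $\alpha>1$, the sandwiched Rényi divergence is $\tilde D_\alpha(\rho\|\tau)=\frac1{\alpha-1}\log\operatorname{Tr}(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}})^\alpha$. It satisfies data processing and is antitone in $\tau$. The corresponding channel information is

$$\tilde I_\alpha(\mathcal N)=\max_\rho\min_\sigma\tilde D_\alpha(\mathcal N(\varphi^\rho)\|\rho\otimes\sigma).$$

Here the maximum and minimum can be exchanged. Moreover, $\tilde I_\alpha$ is additive, is nondecreasing in $\alpha$, and tends to $I(\mathcal N)$ as $\alpha\to1$ [21], [22]. Its limit as $\alpha\to\infty$ is the max-information $I_{\max}(\mathcal N)$.

For $s>0$ we always write $p=1+2s$ and $\theta=1/p$. Set

$$Q_s(\rho\|\tau)=\big\|\tau^{\frac{\theta-1}2}\rho^{\frac{1+\theta}2}\big\|_p^p,\qquad I^\circ_{1+s}(\mathcal N)=\sup_\rho\inf_{\sigma>0}\frac1s\log Q_s(\mathcal N(\varphi^\rho)\|\rho\otimes\sigma).$$

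The quantity $\frac1s\log Q_s$ is the $\alpha$-$z$ divergence [23] with $\alpha=1+s$ and $z=\alpha-\frac12$. The polar decomposition $\sqrt\rho V=U\sqrt{\omega(\rho)}$ gives

$$Q_s(\mathcal N(\varphi^\rho)\|\rho\otimes\sigma)=\big\|\rho^{\frac\theta2}\sigma^{\frac{\theta-1}2}V\omega(\rho)^{\frac\theta2}\big\|_p^p.\tag{2}$$

On operators $X:E\to RB$, define two norms:

$$\begin{aligned}\|X\|_{(0)}&=\min\{\sqrt{\operatorname{Tr}S}:XX^*\le 1_R\otimes S\}=\max\{\|\sqrt TX\|_2:T\ge0,\ \operatorname{Tr}_RT=1_B\},\\ \|X\|_{(1)}&=\max_{\rho,\rho'}\big\|\sqrt\rho\,X\sqrt{\omega(\rho')}\big\|_1 .\end{aligned}$$

The equality in the first line is semidefinite programming duality. By (1), $\|X\|_{(1)}$ is the diamond norm of the map with Choi operator $XV^*$.

The complex interpolation norm [24] between these two norms is

$$\|X\|_{[\theta]}=\inf_f M_0(f)^{1-\theta}M_1(f)^\theta,\qquad M_j(f)=\sup_{y\in\mathbb R}\|f(j+iy)\|_{(j)}.$$

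The infimum is over bounded continuous functions on the strip $0\le\operatorname{Re}z\le1$ that are holomorphic inside and satisfy $f(\theta)=X$. We define

$$I^\diamond_{1+s}(\mathcal N):=\frac ps\log\|V\|_{[\theta]}.\tag{3}$$

This definition involves only one copy of the channel.

Finally, for a state $\sigma>0$ on $B$ put $G_\sigma=V^*\sigma^{-1}V$. The Belavkin–Staszewski information is

$$\hat I(\mathcal N)=\inf_{\sigma>0}\max_\rho\operatorname{Tr}\omega(\rho)\log G_\sigma .$$

The maximum is the closed form [25] of the Belavkin–Staszewski divergence between $\mathcal N$ and the channel with constant output $\sigma$. In particular, $\hat I(\mathcal N)\ge I(\mathcal N)\ge 0$.

### C. Reverse Shannon Simulation of Quantum Channels

**Definition 1** (*simulation*). Alice and Bob share an entangled state. Alice measures the input together with her share and sends the outcome $x$, which lies in a finite set $\mathcal X$. Bob applies a channel depending on $x$ to his share. The simulated channel is $\sum_x\mathcal M_x$, where $\mathcal M_x$ is the completely positive map belonging to message $x$.

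**Definition 2** (*performance functions*). Let $c\ge0$.

1. The *error* $\varepsilon(\mathcal N,c)$ is the infimum of $\frac12\|\sum_x\mathcal M_x-\mathcal N\|_\diamond$ over simulations with $|\mathcal X|\le2^c$.
2. A simulation is *exactly faithful* if $\sum_x\mathcal M_x=\mathcal N$. The *overflow probability* $P^{\rm over}(\mathcal N,c)$ is the infimum of $\max_\rho\sum_{x\notin\mathcal X_0}\operatorname{Tr}\mathcal M_x(\varphi^\rho)$ over exactly faithful simulations and sets $\mathcal X_0\subseteq\mathcal X$ with $|\mathcal X_0|\le2^c$.

The messages in $\mathcal X_0$ are those given short codewords, so the second criterion is the one used in [1].

For $\lambda\ge1$ we also need the smoothing quantity of the channel max-information [26]:

$$\delta(\mathcal N,\lambda)=\min\Big\{\tfrac12\|\mathcal M-\mathcal N\|_\diamond:\ \mathcal M\text{ a channel},\ \sigma\text{ a state},\ J_{\mathcal M}\le\lambda\,1\otimes\sigma\Big\}.$$

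## III. Symmetrization and de Finetti Reduction

An operator on $n$ copies is *symmetric* if it is invariant under simultaneous permutations of the copies. Let $d=\max\{|A|,|B|\}$ and $g_n=(n+1)^{d^2}$. Let $\zeta_n$ on $R^n$ and $\xi_n$ on $B^n$ be the de Finetti states $\int\rho^{\otimes n}\,\mathrm d\rho$ for the Hilbert–Schmidt measure.

Every symmetric state on $R^n$ is at most $g_n\zeta_n$, and every symmetric state on $B^n$ is at most $g_n\xi_n$ [27]. Applying this to $\sigma^{\otimes m}$ inside the integral gives

$$\xi_{km}\le g_m^k\,\xi_m^{\otimes k}.\tag{4}$$

**Lemma 3** ([27]). *If $J_\Phi$ is symmetric, then $\|\Phi\|_\diamond\le g_n\|\sqrt{\zeta_n}J_\Phi\sqrt{\zeta_n}\|_1$.*

*Proof.* The function maximized in (1) equals $F(J_\Phi^*\rho J_\Phi,\rho'\otimes1)$. It is jointly concave and permutation invariant, so it has symmetric maximizers. Bound both by $g_n\zeta_n$. ∎

From now on, put

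$$\rho_n=\mathcal N^{\otimes n}(\varphi^{\zeta_n}),\qquad\tau_n=\zeta_n\otimes\xi_n.$$

The following proposition is proved in the Appendix.

**Proposition 4.** *Let $s>0$.*

1. $I^\diamond_{1+s}(\mathcal N_1\otimes\mathcal N_2)=I^\diamond_{1+s}(\mathcal N_1)+I^\diamond_{1+s}(\mathcal N_2)$.
2. $-\log g_n\le\log Q_s(\rho_n\|\tau_n)-nsI^\diamond_{1+s}(\mathcal N)\le s\log g_n$.
3. $\tilde I_{1+s}(\mathcal N)\le I^\circ_{1+s}(\mathcal N)\le I^\diamond_{1+s}(\mathcal N)\le\tilde I_{1+2s}(\mathcal N)$.
4. $I^\diamond_{1+s}(\mathcal N)=\lim_n\frac1nI^\circ_{1+s}(\mathcal N^{\otimes n})$.

## IV. Main Results

We begin with a one-shot bound that contains no dimension factors.

**Theorem 5.** *For every channel $\mathcal N$, integer $K\ge1$, real $\lambda\ge1$ and $t\in(0,1]$,*

$$\varepsilon(\mathcal N,\log K)\le3\,\delta(\mathcal N,\lambda)+2\,\lambda^{-t}\,2^{t\tilde I_{1+t}(\mathcal N)}+e^{-K/(4\lambda)}.$$

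The middle term is of the order of the *square* of the purified-distance bound in [4]. This is what allows a tight exponent in diamond norm.

To state that exponent, define

$$E^\diamond(r)=\sup_{s>0}s\big(r-I^\diamond_{1+s}(\mathcal N)\big),\qquad\tilde E(r)=\sup_{0<t\le1}t\big(r-\tilde I_{1+t}(\mathcal N)\big).$$

The function $t\mapsto t\tilde I_{1+t}(\mathcal N)$ is convex [4]. Its left derivative at $t=1$ is the critical rate $R_{\rm critical}$ of [4].

**Theorem 6.** *For every finite-dimensional channel $\mathcal N$ and $0\le r<I_{\max}(\mathcal N)$,*

$$\liminf_{n\to\infty}\frac{-1}n\log\varepsilon(\mathcal N^{\otimes n},nr)\ge\min\{E^\diamond(r),\tilde E(r)\},\tag{5}$$

$$\limsup_{n\to\infty}\frac{-1}n\log\varepsilon(\mathcal N^{\otimes n},nr)\le E^\diamond(r).\tag{6}$$

*If in addition $r\le R_{\rm critical}$, or more generally if $E^\diamond(r)\le\tilde E(r)$, then*

$$\lim_{n\to\infty}\frac{-1}n\log\varepsilon(\mathcal N^{\otimes n},nr)=\sup_{s>0}s\big(r-I^\diamond_{1+s}(\mathcal N)\big).\tag{7}$$

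By Proposition 4, this exponent is positive exactly when $r>I(\mathcal N)$. Up to the critical rate, it is twice the purified-distance exponent for Pauli channels, and equal to that exponent for amplitude damping (Examples 15 and 16). For damping parameter $\frac12$, formula (7) holds at every rate below $I_{\max}$.

Our last result is the exactly faithful form of the Quantum Reverse Shannon Theorem.

**Theorem 7.** *For every finite-dimensional channel $\mathcal N$, the limit $\hat I^\infty(\mathcal N)=\lim_m\frac1m\hat I(\mathcal N^{\otimes m})$ exists, and for all $m$,*

$$0\le\frac1m\hat I(\mathcal N^{\otimes m})-\hat I^\infty(\mathcal N)\le\frac{\log g_m}m.\tag{8}$$

*If $r>\hat I^\infty(\mathcal N)$, then $P^{\rm over}(\mathcal N^{\otimes n},nr)$ tends to $0$ exponentially in $n$. If $0\le r<\hat I^\infty(\mathcal N)$, it tends to $1$ exponentially.*

For amplitude damping with parameter $\frac12$, this rate is about $1.543$ bits, whereas $I(\mathcal N)=1$.

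## V. Achievability Bounds

Both protocols use the following standard consequence of Stinespring's theorem.

**Lemma 8.** *Suppose that Alice and Bob share a minimal purification $|\sigma\rangle_{C'C}$, with Bob holding $C$. Let $\Phi_x$ be completely positive maps from $A$ to $C$ with $\sum_xJ_{\Phi_x}=1\otimes\sigma$, and let $L_x:A\to CE_x$ be Stinespring operators for them. Then Alice has an instrument on $AC'$ whose outcome $x$ maps $|\psi\rangle|\sigma\rangle$ to $L_x|\psi\rangle$, with $E_x$ in her hands.*

*Proof.* The maps $|\psi\rangle\mapsto|\psi\rangle|\sigma\rangle$ and $|\psi\rangle\mapsto\bigoplus_xL_x|\psi\rangle$ dilate the same channel, and the first dilation is minimal. They are therefore related by an isometry $AC'\to\bigoplus_xE_x$. Alice applies it and measures $x$. ∎

### A. Rejection Sampling with a Quantum Input

*Proof of Theorem 5.* Write $\delta=\delta(\mathcal N,\lambda)$, and let $(\mathcal M,\sigma_0)$ attain it. Choose $\sigma_1$ such that $\tilde D_{1+t}(\mathcal N(\varphi^\rho)\|\rho\otimes\sigma_1)\le\tilde I_{1+t}(\mathcal N)$ for all $\rho$. Put

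$$\sigma=\tfrac12(\sigma_0+\sigma_1),\qquad\eta=\frac1{4\lambda},$$

and let $\mathcal R$ be the channel with constant output $\sigma$. Since $\eta J_{\mathcal M}\le\frac12J_{\mathcal R}$, there is a channel $\mathcal G$ with

$$\mathcal R=\eta\mathcal M+(1-\eta)\mathcal G.$$

By Lemma 8, one copy of $|\sigma\rangle_{B'B}$ allows a *trial* with two outcomes. On acceptance the map to Bob is $\eta\mathcal M$. On rejection it is $(1-\eta)\mathcal G$, and Alice holds the environment $E'$ of a Stinespring isometry $L$ of $\mathcal G$.

*Step 1: repairing the input.* Let

$$F_0=\min_\rho F\big(\mathcal G(\varphi^\rho),\rho\otimes\sigma\big).$$

This is positive, because $J_{\mathcal G}\ge\frac12J_{\mathcal R}$. Let $U|\psi\rangle=|\psi\rangle_A|\sigma\rangle_{B'B}$. Uhlmann's theorem gives

$$F_0=\min_{\rho_A}\ \max_{\|W\|_\infty\le1}\operatorname{Re}\operatorname{Tr}\rho_A\,U^*(1_B\otimes W)L,\qquad W:E'\to AB'.$$

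The expression is bilinear on compact convex sets. By the minimax theorem there is one contraction $W$ for which $T=U^*(1\otimes W)L$ satisfies $\frac12(T+T^*)\ge F_0$. Hence $F_0T^{-1}$ is a contraction.

After a rejection, Alice applies a channel that has $W$ as a Kraus operator. She discards $B'$ and then applies a channel that has $F_0T^{-1}$ as a Kraus operator. Bob will discard the system $B$ of this trial.

Let $\Lambda$ be the resulting channel from $A$ to $A$, conditioned on rejection. The trace over $B'B$ has $\langle\sigma|$ as a Kraus operator, so $\Lambda$ has the Kraus operator $F_0T^{-1}T=F_01$. Thus

$$\Lambda-F_0^2\,\mathrm{id}\ \text{ is completely positive.}\tag{9}$$

*Step 2: the protocol.* Alice and Bob share $K$ copies of $|\sigma\rangle$. Alice runs trials on successive copies and repairs her input after each rejection. She sends the index of the first acceptance, or $K$ if there is none. Bob outputs the indicated system.

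Acceptance after $j$ rejections contributes the map $\eta(1-\eta)^j\mathcal M\circ\Lambda^j$. By (9), the simulated channel equals $q\mathcal M+(1-q)\mathcal M'$ for some channel $\mathcal M'$, where $q=\sum_{j<K}\eta(1-\eta)^jF_0^{2j}$. Using $1-F_0^{2j}\le2j(1-F_0)$, we obtain

$$\varepsilon(\mathcal N,\log K)\le\delta+1-q\le\delta+e^{-\eta K}+\frac{1-\eta}\eta\,2(1-F_0).\tag{10}$$

*Step 3: the disturbance.* Take $\rho$ attaining $F_0$, and a measurement that preserves this fidelity [20]. Let $a,a',b,b'$ be its outcome distributions on $\mathcal N(\varphi^\rho)$, $\mathcal M(\varphi^\rho)$, $\rho\otimes\sigma$ and $\mathcal G(\varphi^\rho)$, respectively. All four vanish where $b$ does, and

$$b-b'=\frac\eta{1-\eta}(a'-b),\qquad\eta a'\le\frac b2 .$$

Summing over outcomes,

$$2(1-F_0)=\sum(\sqrt b-\sqrt{b'})^2\le\sum\frac{(b-b')^2}b\le\frac{\eta^2}{(1-\eta)^2}\sum\frac{a'^2}b.\tag{11}$$

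Put $u=\min\{a,a'\}$. Then $\sum(a'-u)\le\delta$, $a'^2\le u^2+2a'(a'-u)$ and $\eta u/b\le1$. Therefore

$$\eta\sum\frac{a'^2}b\le\delta+\sum u\Big(\frac{\eta u}b\Big)^t\le\delta+\eta^t\sum a^{1+t}b^{-t}\le\delta+(2\eta)^t\,2^{t\tilde I_{1+t}(\mathcal N)}.\tag{12}$$

The last step uses data processing and $\sigma\ge\sigma_1/2$. Now combine (10)–(12), using $(1-\eta)^{-1}\le\frac43$ and $2\eta\le\lambda^{-1}$. ∎

### B. Finite-Blocklength Bound and Proof of Eq. (5)

We describe smoothing in trace norm by a scalar measure. Let $\rho=\sum_jy_jP_j$ be a state and $\tau=\sum_ix_iP_i'$ a positive definite operator, each written with its distinct positive eigenvalues. Let $v$ be an upper bound on the number of pairs $(i,j)$.

For each nonzero singular value $c$ of $P_i'P_j$, counted with multiplicity, place mass $y_jc$ at the point $x=y_jc^2/x_i$. Call the resulting measure $\mu$.

**Lemma 9.** *For all $s,\lambda>0$,*

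$$v^{-2s}Q_s(\rho\|\tau)\le\int x^s\,\mathrm d\mu\le v\,Q_s(\rho\|\tau).\tag{13}$$

*Moreover, there is an operator $0\le\tilde\rho\le v^2\lambda\tau$ with $\|\rho-\tilde\rho\|_1\le3\,\mu\{x>\lambda\}$.*

*Proof.* Let $Z=\tau^{(\theta-1)/2}\rho^{(1+\theta)/2}$. The integral equals $\sum_{ij}\|P_i'ZP_j\|_p^p$. Each term is at most $\|Z\|_p^p$. Conversely, the triangle and Hölder inequalities give $\|Z\|_p^p\le v^{p-1}\sum_{ij}\|P_i'ZP_j\|_p^p$. This proves (13).

Next, write $\sqrt\rho=\sum_{ij}\sqrt{y_j}P_i'P_j$ and take the singular value decomposition of each block. Let $X$ be the sum of the components with $y_jc^2/x_i>\lambda$, and put $Y=\sqrt\rho-X$. Every block of $\tau^{-1/2}Y$ has operator norm at most $\sqrt\lambda$, so $\tilde\rho:=YY^*\le v^2\lambda\tau$.

Since $c\le1$, both $\|X\sqrt\rho\|_1$ and $\|X\|_2^2$ are at most $\mu\{x>\lambda\}$. The claim follows from $\rho-\tilde\rho=X\sqrt\rho+\sqrt\rho X^*-XX^*$. ∎

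Symmetric operators on $(RB)^n$ form an algebra of dimension at most $(n+1)^{d^4}$. Hence $v_n=(n+1)^{2d^4}$ is a valid choice of $v$ for the pair $(\rho_n,\tau_n)$.

**Proposition 10.** *For $n\ge1$, $\lambda\ge2$ and $s>0$,*

$$\delta(\mathcal N^{\otimes n},\lambda)\le6g_nv_n\,(2g_nv_n^2)^s\,\lambda^{-s}\,2^{nsI^\diamond_{1+s}(\mathcal N)}.$$

*Proof.* Apply Lemma 9 to $(\rho_n,\tau_n)$ with threshold $\lambda'=\lambda/(2v_n^2)$, and average $\tilde\rho$ over permutations. Define a completely positive map $\Phi$ by

$$J_\Phi=\zeta_n^{-1/2}\tilde\rho\,\zeta_n^{-1/2}\le\tfrac\lambda2\,1\otimes\xi_n.$$

Lemma 3, Markov's inequality and (13) give

$$\kappa:=\|\Phi-\mathcal N^{\otimes n}\|_\diamond\le3g_nv_n\,\lambda'^{-s}Q_s(\rho_n\|\tau_n).$$

We have $\|\operatorname{Tr}_{B^n}J_\Phi-1\|_\infty\le\kappa$. So $\Delta=1-\operatorname{Tr}_{B^n}J_\Phi/(1+\kappa)$ satisfies $0\le\Delta\le\min\{1,2\kappa\}$. Consequently

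$$J_{\mathcal M}=\frac{J_\Phi}{1+\kappa}+\Delta\otimes\xi_n$$

defines a channel with $J_{\mathcal M}\le\lambda\,1\otimes\xi_n$ and $\|\mathcal M-\mathcal N^{\otimes n}\|_\diamond\le4\kappa$. Proposition 4(2) completes the proof. ∎

*Proof of Eq. (5).* The case $r=0$ is trivial. For $r>0$ and large $n$, apply Theorem 5 to $\mathcal N^{\otimes n}$ with $K=\lfloor2^{nr}\rfloor$ and $\lambda=K/(4n^2)$. For fixed $s>0$ and $t\in(0,1]$, Proposition 10 and the additivity of $\tilde I_{1+t}$ yield

$$\varepsilon(\mathcal N^{\otimes n},nr)\le\operatorname{poly}(n)\Big(2^{-ns(r-I^\diamond_{1+s}(\mathcal N))}+2^{-nt(r-\tilde I_{1+t}(\mathcal N))}\Big)+e^{-n^2}.$$

Optimize over $s$ and $t$ separately. ∎

### C. Exactly Faithful Simulation

In the preceding protocol, Alice cannot tell whether a repair has succeeded. Exact simulation requires a protocol whose failures she can detect and correct.

**Proposition 11.** *Suppose that $\Phi$ and $\mathcal N-\Phi$ are completely positive, that $J_\Phi\le\lambda\,1\otimes\sigma$ for a state $\sigma$, and that $\operatorname{Tr}\Phi(\varphi^\rho)\ge1-\epsilon$ for all $\rho$. Put $\ell=\lceil\log(2|B|)\rceil$. If the positive integers $u,K$ satisfy*

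$$K>12\lambda u^2\ln\big(|A|\,2^{(u+1)\ell+1}\big),$$

*then $P^{\rm over}(\mathcal N,\log K)\le\epsilon+2/u$.*

*Proof. Step 1: flattening.* Round the eigenvalues of $\frac12(\sigma+1/|B|)$ down to powers of two. This gives $S=\sum_i2^{-\ell_i}|i\rangle\langle i|$ with $0\le\ell_i\le\ell$, $\operatorname{Tr}S\le1$ and $J_\Phi\le4\lambda\,1\otimes S$. Define

$$H=\bigoplus_{k=1}^{u\ell}H_k,\qquad\Gamma=\bigoplus_k\frac{1_{H_k}}{u\ell\,2^k},\qquad C=\bigoplus_{j=1}^{(u+1)\ell}C_j,\qquad\Omega=\bigoplus_j\frac{1_{C_j}}{u\ell\,2^j},$$

where $\dim H_k=2^k$ and $\dim C_j=2^j$. Then $\operatorname{Tr}\Gamma=1$ and $\operatorname{Tr}\Omega=1+1/u$.

Embed $BH$ isometrically in $C$ by sending $|i\rangle\otimes H_k$ into $C_{k+\ell_i}$. There is enough room, since $\sum_i2^{j-\ell_i}\le2^j$. Under this embedding $S\otimes\Gamma\le\Omega$. Hence

$$Y:=\Omega^{-1/2}(J_\Phi\otimes\Gamma)\Omega^{-1/2}\le4\lambda.$$

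*Step 2: concentration.* Let $U=\bigoplus_jU^{(j)}$, where the $U^{(j)}$ are independent Haar unitaries on the $C_j$. Averaging over $U$ removes the off-diagonal blocks and depolarizes each $C_j$. The $j$th diagonal block of $J_\Phi\otimes\Gamma$ has $R$-marginal

$$\frac1{u\ell}\sum_{i:\,1\le j-\ell_i\le u\ell}\langle i|J_\Phi|i\rangle\le\frac{1_R}{u\ell}.$$

Therefore $\mathbb E\,UYU^*\le1$.

The matrix Chernoff bound [28] states the following. If $Y_1,\dots,Y_K$ are independent matrices of size $D$ with $0\le Y_x\le b$ and $\mathbb EY_x\le1$, then $\|\sum_xY_x\|_\infty\ge(1+1/u)K$ has probability at most $De^{-K/(3bu^2)}$.

Here $b=4\lambda$ and $D<|A|2^{(u+1)\ell+1}$, so this probability is less than one. Hence there are unitaries $U_1,\dots,U_K$ such that, with $w=(1+1/u)^{-2}$,

$$Z_x:=\frac wK\,U_x(J_\Phi\otimes\Gamma)U_x^*\quad\text{satisfy}\quad Z_0:=1\otimes\frac\Omega{\operatorname{Tr}\Omega}-\sum_{x=1}^KZ_x\ge0.$$

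*Step 3: the protocol.* The parties share a purification of $\Omega/\operatorname{Tr}\Omega$. Alice uses Lemma 8 for the maps with Choi operators $Z_0,\dots,Z_K$. If $x\ge1$, she sends $x$, and Bob applies $U_x^*$ and discards $H$. Together these $K$ messages implement $w\Phi$.

If $x=0$, the joint state is $L_0|\psi\rangle$, and Alice teleports $E_0$ to Bob using further entanglement. The map $\Psi=\mathcal N-w\Phi$ is completely positive. Any Stinespring operator $L_\Psi$ for it satisfies

$$L_\Psi^*L_\Psi=1-w\Phi^*(1)=L_0^*L_0.$$

Thus $L_\Psi=WL_0$ for a partial isometry $W$ that is isometric on the range of $L_0$. Bob now holds all of $CE_0$, so he can apply $W$ and implement $\Psi$.

The total map is $w\Phi+\Psi=\mathcal N$. The outcome $0$ has probability at most $1-w(1-\epsilon)\le\epsilon+2/u$. ∎

*Proof of Theorem 7: achievability.* We show that the overflow probability vanishes exponentially whenever $mr>\hat I(\mathcal N^{\otimes m})$ for some $m$.

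Choose $\sigma>0$ on $B^m$ and $b<mr$ such that $G=V_m^*\sigma^{-1}V_m$ satisfies $\max_\rho\operatorname{Tr}\omega(\rho)\log G<b$. It suffices to simulate $k=\lceil n/m\rceil$ blocks of $m$ channels, since spare inputs can be fixed and spare outputs discarded.

Let $P$ be the spectral projection $\{G^{\otimes k}\le2^{kb}\}$, and set $J_\Phi=V_{km}PV_{km}^*$. Then $\mathcal N^{\otimes km}-\Phi$ is completely positive, and $J_\Phi\le2^{kb}\,1\otimes\sigma^{\otimes k}$. For every input and every $s>0$,

$$1-\operatorname{Tr}\Phi(\varphi^\rho)=\operatorname{Tr}\omega(\rho)(1-P)\le\Big(2^{-sb}\big\|\operatorname{Tr}_{B^m}V_mG^sV_m^*\big\|_\infty\Big)^k.$$

The norm equals $1+s\ln2\,\max_\rho\operatorname{Tr}\omega(\rho)\log G+O(s^2)$. So the base of the power is less than one for small $s$.

Apply Proposition 11 with $u=\lceil2^{\kappa n}\rceil$, where $0<3\kappa<r-b/m$. The choice $K=\lfloor2^{nr}\rfloor$ is admissible for large $n$, and the overflow probability is exponentially small. ∎

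## VI. Converse Bounds

### A. One-Shot Converse Bound

The following domination is well known [4], [26].

**Lemma 12.** *For any simulation and any set $\mathcal X_0$ of messages, there is a state $\sigma$ with $\sum_{x\in\mathcal X_0}J_{\mathcal M_x}\le|\mathcal X_0|\,1\otimes\sigma$. In particular, $\varepsilon(\mathcal N,c)\ge\delta(\mathcal N,2^c)$.*

*Proof.* Let $\beta$ be Bob's marginal of the shared state. Let $Z_x$ be the Choi operator of the map from the input to his share on outcome $x$. Since $\sum_xZ_x=1\otimes\beta$, each $Z_x$ is at most $1\otimes\beta$. Applying his decoder $\mathcal D_x$ gives $J_{\mathcal M_x}\le1\otimes\mathcal D_x(\beta)$. Sum over $\mathcal X_0$. ∎

### B. Final Proof of the Error Exponent

**Lemma 13.** *Let $\rho$ be a state, let $\tau>0$, and let $a<a'$. If $0\le\tilde\rho_k\le2^{ka}\tau^{\otimes k}$ for all large $k$, then*

$$\limsup_{k\to\infty}\frac{-1}k\log\|\tilde\rho_k-\rho^{\otimes k}\|_1\le\sup_{s>0}\{sa'-\log Q_s(\rho\|\tau)\}.$$

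*Proof.* We first show, in the notation of Lemma 9, that $0\le\tilde\rho\le\lambda\tau$ implies

$$\mu\{x>4\lambda\}\le2v\,\|\rho-\tilde\rho\|_1.\tag{14}$$

Set

$$D_j:=\sqrt{y_j}\,(\sqrt{y_j}-\sqrt{\tilde\rho})P_j=\sqrt{y_j}\,(\sqrt{y_j}+\sqrt{\tilde\rho})^{-1}(\rho-\tilde\rho)P_j.$$

The second expression gives $\|P_i'D_j\|_1\le\|\rho-\tilde\rho\|_1$. The first gives $\|P_i'D_j-y_jP_i'P_j\|_\infty\le\sqrt{\lambda x_iy_j}$.

By Weyl's inequality, each singular value $c$ of $P_i'P_j$ with $y_jc^2/x_i>4\lambda$ corresponds to a singular value of $P_i'D_j$ that is at least $y_jc/2$. Summing over all of them and over $(i,j)$ proves (14).

Now let $\mu_k$ be the measure of the pair $(\rho^{\otimes k},\tau^{\otimes k})$, for which $v$ is polynomial in $k$. Put $\psi(s)=\log Q_s(\rho\|\tau)$. This function extends smoothly to $s=0$, with $\psi(0)=0$, because $\rho^{(1+\theta)/2}\tau^{\theta-1}\rho^{(1+\theta)/2}$ is positive definite on the fixed support of $\rho$. By (13),

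$$\frac1k\log\int x^s\,\mathrm d\mu_k\to\psi(s)\qquad(s>0).$$

Consider the probability measure proportional to $x^s\mu_k$. Markov's inequality, applied to $x^{h}$ and $x^{-h}$ for small $h>0$, shows that $\frac1k\log x$ converges in probability to $\psi'(s)$. Consequently, if $\psi'(s)>a$,

$$\limsup_k\frac{-1}k\log\mu_k\{x>4\cdot2^{ka}\}\le s\psi'(s)-\psi(s).$$

By (14), the same bound holds for the limit superior in the lemma. There are three cases.

- If $\psi'\le a$ everywhere, the supremum in the lemma is infinite.
- If $\psi'(0)>a$, let $s\to0$. This gives the bound $0$, and the supremum is nonnegative.
- Otherwise, continuity gives $s>0$ with $a<\psi'(s)\le a'$, and the bound is at most $sa'-\psi(s)$. ∎

*Proof of Eqs. (6) and (7).* Let $\mathcal M$ attain $\delta_n=\delta(\mathcal N^{\otimes n},2^{nr})$. After averaging over permutations, we may assume that $J_{\mathcal M}\le2^{nr}g_n\,1\otimes\xi_n$.

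Fix $m$ and put $k=\lfloor n/m\rfloor$. Feed $(\varphi^{\zeta_m})^{\otimes k}$ into the first $km$ inputs. Fix the other inputs and discard their outputs. By (4), the resulting state $\tilde\rho$ satisfies

$$\tilde\rho\le2^{nr}g_ng_m^k\,\tau_m^{\otimes k},\qquad\|\tilde\rho-\rho_m^{\otimes k}\|_1\le2\delta_n.$$

Let $r'>r$. Apply Lemma 13 with $a'=mr'+\log g_m$ and any $a$ strictly between $mr+\log g_m$ and $a'$. Together with Proposition 4(2), this gives

$$\limsup_n\frac{-1}n\log\delta_n\le E^\diamond\Big(r'+\frac{\log g_m}m\Big)+\frac{\log g_m}m.$$

By Proposition 4(3), $I^\diamond_{1+s}(\mathcal N)$ is nonnegative and tends to $I_{\max}(\mathcal N)$ as $s\to\infty$. So the convex function $E^\diamond$ is finite, and hence continuous, below $I_{\max}(\mathcal N)$. Let $m\to\infty$ and $r'\to r$. Lemma 12 then gives (6).

For $r\le R_{\rm critical}$, Proposition 4(3) and the convexity of $s\tilde I_{1+s}(\mathcal N)$ give

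$$E^\diamond(r)\le\sup_{s>0}s\big(r-\tilde I_{1+s}(\mathcal N)\big)=\tilde E(r).$$

Thus (5) and (6) imply (7). ∎

### C. Strong Converse for Exactly Faithful Simulation

*Proof of Theorem 7: converse.* Suppose that $r\ge0$ and $mr<\hat I(\mathcal N^{\otimes m})-\log g_m$ for some $m$. Put $G=V_m^*\xi_m^{-1}V_m$. There are a state $\rho$ on $R^m$ and a number $b$ with

$$mr+\log g_m<b<\operatorname{Tr}\omega(\rho)\log G.$$

Take an exactly faithful simulation of $\mathcal N^{\otimes n}$ with $|\mathcal X_0|\le2^{nr}$. Let $q$ be the smallest probability, over all inputs, that the message lies in $\mathcal X_0$. Restrict the simulation to $km$ channels, where $k=\lfloor n/m\rfloor$, and average the Choi operator of $\sum_{x\in\mathcal X_0}\mathcal M_x$ over permutations.

By exactness, this average is at most $V_{km}V_{km}^*$. It therefore equals $V_{km}XV_{km}^*$ for some $0\le X\le1$, and $q\le\operatorname{Tr}\omega(\rho)^{\otimes k}X$.

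By Lemma 12 and (4), the average is also at most $\lambda\,1\otimes\xi_m^{\otimes k}$, where $\lambda=2^{nr}g_ng_m^k$. This means that $\|X^{1/2}G^{\otimes k}X^{1/2}\|_\infty\le\lambda$, or equivalently $X\le\lambda(G^{\otimes k})^{-1}$. With $P=\{G^{\otimes k}\le2^{kb}\}$, we obtain

$$X\le2PXP+2(1-P)X(1-P)\le2P+2\lambda2^{-kb}.$$

By the choice of $b$, the number $\lambda2^{-kb}$ is exponentially small. So is $\operatorname{Tr}\omega(\rho)^{\otimes k}P$, by Hoeffding's inequality. Hence $q$ is exponentially small, uniformly over simulations.

Comparing with the achievability part gives

$$\frac{\hat I(\mathcal N^{\otimes m})-\log g_m}m\le\frac{\hat I(\mathcal N^{\otimes m'})}{m'}\qquad\text{for all }m,m'.$$

It follows that $\hat I^\infty(\mathcal N)$ exists and satisfies (8). The two parts then cover all rates above and below it. ∎

## VII. Conclusion and Discussion

We have determined the diamond-norm error exponent of entanglement-assisted simulation at rates up to the critical value and below the max-information. This gives an operational meaning to the regularized $\alpha$-$z$ information on the line $z=\alpha-\frac12$. We have also found the rate of exactly faithful simulation. Between $I(\mathcal N)$ and $\hat I^\infty(\mathcal N)$, the error can be exponentially small, yet every error-free protocol overflows with probability close to one on some input.

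Our results have two limitations. First, when $E^\diamond(r)>\tilde E(r)$, the accumulated disturbance dominates our achievability bound, and we do not determine the exponent. Second, Theorem 7 is a regularized formula for the overflow criterion of [1]. The rare overflow messages are long, and we make no claim about the expected message length.

## Appendix

The following lemma provides lower bounds on the interpolation norm.

**Lemma 14.** *Let $\rho,\rho'$ be states on $R$ with $Y=\rho^{\theta/2}V\omega(\rho')^{\theta/2}\ne0$. For a state $\sigma$ with the same support as $\operatorname{Tr}_RYY^*$, put*

$$Z=\sigma^{\frac{\theta-1}2}Y,\qquad\Pi=(ZZ^*)^{p/2}/\|Z\|_p^p .$$

*If $\operatorname{Tr}_R\Pi=\sigma$, then $\|V\|_{[\theta]}\ge\|Z\|_p$. A state $\sigma$ with this property exists.*

*Proof.* Write $Z=(ZZ^*)^{1/2}W$ with a partial isometry $W$. For an admissible $f$ with $f(\theta)=V$, define

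$$h(z)=\operatorname{Tr}\Big[W^*\,\Pi^{1-z}\rho^{\frac z2}\sigma^{\frac{z-1}2}f(z)\,\omega(\rho')^{\frac z2}\Big].$$

Then $h(\theta)=\|Z\|_p$ and $|h(1+iy)|\le M_1(f)$. If $f(iy)f(iy)^*\le1\otimes S$, the Cauchy–Schwarz inequality and $\operatorname{Tr}_R\Pi=\sigma$ give

$$|h(iy)|^2\le\operatorname{Tr}\Big[\Pi\,\big(1\otimes\sigma^{\frac{iy-1}2}S\sigma^{\frac{-iy-1}2}\big)\Big]\le\operatorname{Tr}S.$$

So $|h(iy)|\le M_0(f)$, and the three-lines theorem proves the bound.

For existence, minimize $\|Z\|_p$ over states $\sigma$ with the given support. The norm diverges at the boundary, so there is an interior minimizer.

Use $H=\sigma^{(\theta-1)/2}$ as the variable, and write $\Pi_B=\operatorname{Tr}_R\Pi$. In a Hermitian direction $\dot H$, the derivative of $\log\|Z\|_p$ is $\operatorname{Re}\operatorname{Tr}\Pi_B\dot HH^{-1}$. The derivative of $\operatorname{Tr}\sigma$ is proportional to $\operatorname{Tr}\sigma H^{-1}\dot H$. Lagrange's condition therefore says that $\Pi_B-c\sigma$ anticommutes with $H^{-1}$ for some real $c$. Since $H^{-1}$ is positive definite on the support, $\Pi_B=c\sigma$. Taking traces gives $c=1$. ∎

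*Proof of Proposition 4.* (1) Both endpoint norms are submultiplicative on tensor products. For $\|\cdot\|_{(0)}$, take a product of feasible operators $S$. For $\|\cdot\|_{(1)}$, use multiplicativity of the diamond norm.

Their dual norms are also submultiplicative. Indeed, the dual unit balls are the closed convex hulls of the functionals

$$X\mapsto\operatorname{Tr}Y^*\sqrt TX\quad(\|Y\|_2\le1),\qquad X\mapsto\operatorname{Tr}C^*\sqrt\rho\,X\sqrt{\omega(\rho')}\quad(\|C\|_\infty\le1),$$

respectively, and both families are closed under tensor products.

Tensoring holomorphic functions shows that interpolation preserves submultiplicativity. In finite dimensions, the dual of an interpolation norm is the interpolation norm of the duals [24, Sec. 4.5]. Hence both $\|\cdot\|_{[\theta]}$ and its dual are submultiplicative. Evaluating a product of norming functionals gives the reverse inequality, so $\|\cdot\|_{[\theta]}$ is multiplicative.

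(2) Let $\omega_n=V_n^*\zeta_nV_n$, which is positive definite. For any state $\sigma>0$ on $B^n$, take the polar decomposition

$$Z=\zeta_n^{\theta/2}\sigma^{(\theta-1)/2}V_n\,\omega_n^{\theta/2}=W|Z|$$

and put

$$f(z)=\zeta_n^{-z/2}\sigma^{(1-z)/2}\,W|Z|^{pz}\,\omega_n^{-z/2}.$$

Then

$$f(\theta)=V_n,\qquad\|f(iy)\|_{(0)}\le1,\qquad\|\sqrt{\zeta_n}f(1+iy)\sqrt{\omega_n}\|_1\le\|Z\|_p^p.$$

Averaging $f$ over permutations preserves these three relations. Lemma 3 then gives $M_1(f)\le g_n\|Z\|_p^p$. By part (1) and Eq. (2),

$$nsI^\diamond_{1+s}(\mathcal N)\le\log g_n+\log Q_s(\rho_n\|\zeta_n\otimes\sigma).\tag{15}$$

The choice $\sigma=\xi_n$ gives the lower bound in part (2).

Conversely, take any admissible $f$ with $f(\theta)=V_n$ and average it over permutations. This does not increase $M_0$ or $M_1$. For symmetric $X$, the optimal $S$ can be chosen symmetric, so $\|\xi_n^{-1/2}X\|_\infty\le\sqrt{g_n}\|X\|_{(0)}$. The three-lines theorem for Schatten norms [16], applied to $\zeta_n^{z/2}\xi_n^{(z-1)/2}f(z)\omega_n^{z/2}$, yields

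$$Q_s(\rho_n\|\tau_n)^{1/p}\le\big(\sqrt{g_n}M_0(f)\big)^{1-\theta}M_1(f)^\theta.$$

Taking the infimum over $f$ gives the upper bound.

(3) The first inequality follows from the Araki–Lieb–Thirring inequality. The second follows from Lemma 14 with $\rho'=\rho$ and Eq. (2).

For the third, use Hölder's inequality and $\|\omega_n^{\theta/2}\|_{2p}=1$ in Eq. (2). This gives

$$\log Q_s(\rho_n\|\zeta_n\otimes\sigma)\le s\,\tilde D_p(\rho_n\|\zeta_n\otimes\sigma).$$

The infimum of the right side over $\sigma$ is at most $ns\tilde I_p(\mathcal N)$. Insert this in (15) and let $n\to\infty$.

(4) Eq. (15) and parts (1) and (3) give

$$nI^\diamond_{1+s}(\mathcal N)-\frac{\log g_n}s\le I^\circ_{1+s}(\mathcal N^{\otimes n})\le nI^\diamond_{1+s}(\mathcal N).\qquad∎$$

**Example 15** (*Pauli channels*). Let $\mathcal N$ apply the Weyl operators in dimension $d$ with probabilities $q_a$. Repeat the proof of (15) with $n=1$, averaging over the Weyl group instead of permutations. The only invariant state is $1/d$, so the factor $g_n$ is replaced by $1$. This gives

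$$I^\diamond_\alpha(\mathcal N)\le2\log d-H_\alpha(q)=\tilde I_\alpha(\mathcal N),$$

where $H_\alpha$ is the Rényi entropy. Equality holds by Proposition 4(3). Thus, up to the critical rate, the exponent (7) is twice the exponent of [4].

Also, $G_{1/d}=d^2\operatorname{diag}(q_a)$, and every $\omega(\rho)$ has diagonal $(q_a)$. Hence $\hat I^\infty(\mathcal N)=I(\mathcal N)$, and exactness costs nothing extra.

**Example 16** (*amplitude damping*). Let $0<\gamma<1$ and $w=1-\gamma$. The Kraus operators are $|0\rangle\langle0|+\sqrt w|1\rangle\langle1|$ and $\sqrt\gamma|0\rangle\langle1|$. We claim that

$$I^\diamond_{1+s}(\mathcal N)=\tilde I_{1+2s}(\mathcal N)\qquad(s>0).\tag{16}$$

Up to the critical rate, the exponent (7) then equals the exponent of [4].

By phase covariance, concavity in the input [4] and convexity in $\sigma$, we can compute $\tilde I_p$ using $\rho=\operatorname{diag}(1-t,t)$ and $\sigma=\operatorname{diag}(1-q,q)$. Thus $2^{(p-1)\tilde I_p}=\max_t\min_q(a^p+b^p)$, where

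$$a=(1-t)^\theta(1-q)^{\theta-1}+a_1,\qquad a_1=w\,t^\theta q^{\theta-1},\qquad b=\gamma\,t^\theta(1-q)^{\theta-1}.$$

The optimal $t$ is interior, since $t=0$ and $t=1$ give no correlation. The minimizing $q$ is unique and interior. Hence both partial derivatives vanish. With $\pi=b^p/(a^p+b^p)$, these two conditions read

$$q=\frac{a^{p-1}a_1}{a^p+b^p},\qquad t=q+\pi.$$

Since $q+\pi<1$, it follows that

$$\frac\pi q=\frac\gamma w\Big(\frac{\pi q}{(1-\pi)(1-q)}\Big)^{1-\theta}<\frac\gamma w,$$

and so $\pi<\gamma t$. Therefore $\rho'=\operatorname{diag}(1-\pi/\gamma,\pi/\gamma)$ is a state, and $\omega(\rho')=\operatorname{diag}(1-\pi,\pi)$.

For these choices in Lemma 14, $\|Z\|_p^p=\sqrt{a^p+b^p}$, and the equation for $q$ says that $\operatorname{Tr}_R\Pi=\sigma$. Hence $I^\diamond_{1+s}\ge\tilde I_p$. Together with Proposition 4(3), this proves (16).

Next, we identify the max-information and the range of (7). Put $r_*=2\log(1+\sqrt w)$. The bound $J_{\mathcal N}\le1\otimes\operatorname{diag}(1+\sqrt w,\,w+\sqrt w)$ shows that $I_{\max}\le r_*$ and $\hat I\le r_*$. Dropping $b^p$ and optimizing by Hölder's inequality gives

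$$(p-1)\tilde I_p\ge2(p-1)\log\big(1+w^{\frac p{2(p-1)}}\big)\ge(p-1)r_*-\frac{\sqrt w}{1+\sqrt w}\log\frac1w .$$

The second inequality is the tangent bound for the convex function $x\mapsto\log(1+w^x)$ at $x=\frac12$. In particular, $I_{\max}=r_*$.

For $\gamma=\frac12$, this estimate and (16) give $E^\diamond(r_*)<0.21$. Choosing $q=\frac13$ gives $\tilde I_2\le\log\frac{3(7+\sqrt{33})}{16}<1.26$, while $r_*>1.54$. The convex function $E^\diamond(r)-(r-\tilde I_2)$ is therefore nonpositive both at $R_{\rm critical}$ and at $r_*$, and hence between them. So (7) holds for all $0\le r<I_{\max}$.

Finally, we compute the rate of exactly faithful simulation. Write the Choi operator of the short messages as $V_nXV_n^*\le2^{nr}\,1\otimes\sigma$, and evaluate this inequality on the vector $\sum_i|ii\rangle$. The second Kraus operator is traceless, so

$$2^{nr_*}\langle0^n|X|0^n\rangle\le2^{nr}.$$

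The matrix element is the probability of a short message on the input $|0^n\rangle$. By Theorem 7,

$$\hat I^\infty(\mathcal N)=2\log\big(1+\sqrt{1-\gamma}\big).$$

Regularization is thus unnecessary for this channel, as it is in the non-signalling setting of [9].
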